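# Multi-state perceptrons: error of maximal stability and optimal learning from Gaussian patterns

Claude

*Autonomous unpublished manuscript*

**Abstract**

A $Q$-state perceptron with $N$ inputs and free thresholds is trained on $p$ Gaussian patterns, colored without noise by a teacher whose thresholds lie near the equiprobable ones. In the limit $N\to\infty$, $Q/N\to\infty$, $p/(Q\log Q)\to\infty$, the angle between the teacher and the perceptron of maximal stability is determined, with its leading constant. The perceptron which maximizes the product of the gaps is proved to have an angle smaller by the unbounded factor $\kappa\sqrt{\log(Q/N)}$, where $\kappa\approx0.615$. If also $p/Q^2\to\infty$, no learning rule gains a further constant factor for all such teachers.

## 1 Introduction

A $Q$-state perceptron gives a pattern $\xi\in\mathbb R^N$ the color $v$ when $U_{v-1}\le\omega\cdot\xi<U_v$, where $\omega$ is a unit vector and $-\infty=U_0<U_1<\dots<U_Q=\infty$. Given colored patterns $\xi^1,\dots,\xi^p$, let $\mathcal F_v$ be the set of indices of color $v$. The *gaps* of $\omega$ are

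$$R_v(\omega)=\min_{\mu\in\mathcal F_{v+1}}\omega\cdot\xi^\mu-\max_{\mu\in\mathcal F_v}\omega\cdot\xi^\mu,\qquad v=1,\dots,Q-1,$$

and $\omega$ is a *solution* if they are all positive.

In [Elizalde and Gómez 92] it was observed that only the direction $\omega$ has to be learned, since the thresholds can then be put inside the gaps. That paper gave a convergent rule for finding a solution. As the best solution it proposed the *perceptron of maximal stability* $\omega_S$, which maximizes $R(\omega)=\min_vR_v(\omega)$. The same criterion later appeared as the fixed-margin method of ordinal regression [Shashua and Levin 03].

We ask how much better a choice of direction can be. Suppose that the patterns are independent standard Gaussian vectors, colored by a teacher $(\omega^*,U)$, and let $\theta(\omega)$ be the angle between $\omega$ and $\omega^*$. Then $\theta/\pi$ is the probability that student and teacher put the fields of two new patterns in different orders.

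With two colors there is little to gain. For large $p/N$, replica calculations give $\theta/\pi\approx0.50\,N/p$ for maximal stability and $0.44\,N/p$ for the Bayes rule ([Opper et al 90, Opper and Haussler 91]; see [Engel and Van den Broeck 01]). Learning curves have also been calculated for other multi-valued units [Watkin et al 92, Schottky et al 94]. For a known, dithered quantizer, consistent reconstruction has an error proportional to the cell width and to $1/p$ [Powell and Whitehouse 14]. We know of no published determination of the error when the thresholds are numerous and free.

Write $\varphi$ and $\Phi$ for the standard normal density and distribution function. We call the teacher *regular* if

$$U_v\in I_v\equiv\{u:\ |\Phi(u)-v/Q|\le 1/(4Q)\},\qquad v=1,\dots,Q-1.$$

All our results concern regular teachers in the limit

$$N\to\infty,\qquad Q/N\to\infty,\qquad p/(Q\log Q)\to\infty. \tag{1.1}$$

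This describes the fine discretization of a continuous output, with enough examples for every color to occur.

We first show that, in probability,

$$\theta(\omega_S)\sim\frac{\kappa}{p}\sqrt{\frac{2\pi\sqrt3\,N}{Q}},\qquad\kappa\approx0.615 .$$

Next we introduce the solution $\omega_\Pi$ which maximizes the *product* of the gaps, and show that

$$\theta(\omega_\Pi)\sim\frac1p\sqrt{\frac{2\pi\sqrt3\,N}{Q\log(Q/N)}}.$$

Finally, when $p/Q^2\to\infty$, we prove a matching lower bound for every learning rule, constant included.

The logarithm arises because the density of a gap vanishes linearly at zero. The same mechanism is known for location parameters [Woodroofe 72], and our criterion is related to the maximum product of spacings [Cheng and Amin 83]. Section 3 follows [Stojnic 13] in treating a perceptron by Gordon's comparison theorem. Section 4 borrows from discrepancy theory [Rothvoss 17] the device of moving a Gaussian point to a nearby symmetric convex set.

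## 2 Gaps of a regular teacher

We use the notation

$$n=N-1,\qquad\beta=\int\varphi^3=\frac1{2\pi\sqrt3},\qquad\Lambda=\log\frac Qn,\qquad\varepsilon=\Lambda^{-1/4},$$

$$\tau=\frac1p\sqrt{\frac n{\beta Q}},\qquad\ell=\varepsilon\tau,\qquad\rho=\varepsilon^2\tau,\qquad J=\frac n{\rho^2}=\beta Qp^2\Lambda .$$

Thus $\rho\ll\ell\ll\tau\ll1/(p\Lambda)$. Limits are taken along (1.1), and "w.h.p." means with probability tending to one. The sequence of regular teachers is arbitrary, so the estimates are uniform in the teacher.

Let $h_\mu=\omega^*\cdot\xi^\mu$ be the teacher's fields, and let $z_\mu\in\mathbb R^n$ be the component of $\xi^\mu$ orthogonal to $\omega^*$. The $p\times n$ matrix $Z$ with rows $z_\mu$ is standard Gaussian and independent of the fields. A unit vector with $\theta<\pi/2$ can be written as

$$\omega(\Delta)=\frac{\omega^*+\Delta}{\sqrt{1+\|\Delta\|^2}},\qquad\Delta\in\mathbb R^n,\quad\|\Delta\|=\tan\theta .$$

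Its gaps are $G_v(Z\Delta)/\sqrt{1+\|\Delta\|^2}$, where

$$G_v(x)=\min_{\mu\in\mathcal F_{v+1}}(h_\mu+x_\mu)-\max_{\mu\in\mathcal F_v}(h_\mu+x_\mu),\qquad x\in\mathbb R^p.$$

Let $a_v$ and $b_v$ index the nearest fields below and above $U_v$. Put $g_v=h_{b_v}-h_{a_v}$, with $g_v=\infty$ if one of them is missing, and $y_v=z_{b_v}-z_{a_v}$.

Divide the line into $8Q$ intervals of equal Gaussian measure. With probability at least $1-8Qe^{-p/(8Q)}\to1$, each of them contains a field. We work on this event. On it all colors occur, and the intervals $[h_{a_v},h_{b_v}]$ are at least $1/(2Q)$ apart. Hence, given the fields, the $y_v$ are independent with law $\mathcal N(0,2I_n)$, and

$$G_v(Z\Delta)\le g_v+\Delta\cdot y_v. \tag{2.1}$$

Let $d_{\mu v}$ be the distance from $h_\mu$ to $[h_{a_v},h_{b_v}]$. Since $\varphi\le1$, for all $s>0$ we have

$$\mathbb P(g_v\le s)\le p^2s^2,\qquad\mathbb E\,\#\{\mu:g_v+d_{\mu v}\le s\}\le2p^2s^2, \tag{2.2}$$

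$$\mathbb E\,\#\{\mu\ne a_v,b_v:g_v+d_{\mu v}\le s\}\le8p^3s^3, \tag{2.3}$$

$$\mathbb E\big[g_v^{-1}\,\#\{\mu\ne a_v,b_v:d_{\mu v}\le s\}\big]\le4p^2s. \tag{2.4}$$

For (2.2), count the pairs of fields on opposite sides of $U_v$ and within $s$ of it. For (2.3), count the triples within $s$ of $U_v$. For (2.4), fix $\mu$ and condition on the other fields, which determine the gap when $\mu\ne a_v,b_v$. The field $h_\mu$ falls outside that gap and within $s$ of it with probability at most $2s$. The first bound of (2.2) shows that the inverse length of that gap has mean at most $2p$.

**Lemma 1.** Let $m(s)=\#\{v:g_v\le s\}$. For fixed $s>0$, $m(s\tau)/n\to s^2/2$ in $L^1$. Moreover,

$$2\sum_{g_v>\ell}g_v^{-2}=(1+o_P(1))\,J. \tag{2.5}$$

**Proof.** Fix $s_0>0$ and let $s_0\tau\le s\le1/(p\Lambda)$. The intervals $[U_v-s,U_v+s]$ are eventually disjoint. Let $X$ count the pairs $(\mu,\mu')$ such that $h_\mu<U_v\le h_{\mu'}\le h_\mu+s$ for some $v$. Then

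$$\mathbb EX=p(p-1)\frac{s^2}2\sum_v\big(\varphi(U_v)^2+O(s)\big)=(1+o(1))\frac{\beta Qp^2s^2}2,$$

because $Q^{-1}\sum_v\varphi(U_v)^2$ is a Riemann sum for $\int_0^1\varphi(\Phi^{-1}(u))^2du=\beta$.

Disjoint pairs are independent. Two counted pairs which share a pattern put three fields within $s$ of one threshold. Therefore $\operatorname{Var}X\le\mathbb EX+O(Qp^3s^3)$, and likewise $\mathbb E|X-m(s)|=O(Qp^3s^3)$. Since $ps\to0$ and $Qp^2s^2\to\infty$, we obtain, uniformly in this range of $s$,

$$\mathbb E\,\big|m(s)-\beta Qp^2s^2/2\big|=o(Qp^2s^2).$$

This gives the first assertion. For the second, write

$$\sum_{g_v>\ell}g_v^{-2}=\int_\ell^\infty\frac{2m(s)}{s^3}\,ds-\frac{m(\ell)}{\ell^2}.$$

The range $\tau\le s\le1/(p\Lambda)$ contributes $(1+o_P(1))\beta Qp^2\Lambda/2$. By (2.2) and $m(s)\le Q$, the remaining terms have expected size $O(Qp^2\log\Lambda)=o(J)$. ∎

We shall also need a geometrical remark. As functions on $\mathbb R^N$, the gaps are concave and homogeneous of degree one. So are their minimum and, where they are positive, their geometric mean. Consider the set of all solutions, or of those with $R\ge c$, or of those with $\prod_vR_v\ge c$, for some $c>0$. Each is the intersection of the sphere with a convex cone which omits the origin. *Each of these sets is therefore connected.*

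## 3 Error of the multi-state perceptron of maximal stability

Let $k_*\approx1.297$ be the positive root, shown below to be unique, of

$$(k^4-3)\Phi(k)+(k^3-k)\varphi(k)=0, \tag{3.1}$$

and set

$$\kappa=\big[(k_*^2+1)\Phi(k_*)+k_*\varphi(k_*)\big]^{-1/2}\approx0.615,\qquad r_*=\sqrt2\,\kappa,\qquad t_*=k_*r_*\approx1.128 .$$

**Theorem 1.** For a regular teacher, in the limit (1.1),

$$\theta(\omega_S)/\tau\to\kappa\qquad\text{and}\qquad R(\omega_S)/\tau\to t_*$$

in probability. Moreover, the supremum of $\theta$ over all solutions is at most $(2+o_P(1))\tau$.

The last assertion covers every solution which the learning rule of [Elizalde and Gómez 92] can return.

We use the Gaussian min-max theorem ([Gordon 88]; [Thrampoulidis et al 14], inequalities (16) and (21)). Let $A$ be a standard Gaussian matrix and $\gamma,\Gamma$ independent standard Gaussian vectors. For compact sets $S,S'$ and a continuous function $\psi$, put

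$$\mathcal P=\min_{u\in S}\max_{\lambda\in S'}\big[\lambda\cdot Au+\psi(u,\lambda)\big],\qquad
\mathcal A=\min_{u\in S}\max_{\lambda\in S'}\big[\|u\|\,\gamma\cdot\lambda+\|\lambda\|\,\Gamma\cdot u+\psi(u,\lambda)\big].$$

Then $\mathbb P(\mathcal P<c)\le2\,\mathbb P(\mathcal A\le c)$ for every $c$. If $S,S'$ are convex and $\psi$ is convex-concave, then also $\mathbb P(\mathcal P>c)\le2\,\mathbb P(\mathcal A\ge c)$. We apply both inequalities conditionally on the fields.

**Proof.** *Step 1: the limiting function.* Let $\gamma_0,\gamma_1,\dots$ be independent standard normal variables. For fixed $t$ and $r$,

$$\frac1n\sum_v\Big(t-\frac{g_v}\tau+r\gamma_v\Big)_+^2\ \longrightarrow\ H(t,r)\equiv\int_0^\infty\mathbb E(t-s+r\gamma_0)_+^2\,s\,ds=\frac{\mathbb E(t+r\gamma_0)_+^4}{12} \tag{3.2}$$

in probability. Indeed, with $f(s)=\mathbb E(t-s+r\gamma_0)_+^2$, the mean given the fields is $\int_0^\infty|f'(s)|\,m(s\tau)\,ds/n$. This converges by Lemma 1, with domination supplied by (2.2). The conditional variance has expectation $O(1/n)$, again by (2.2). By convexity, the convergence is uniform for $r$ in compact sets.

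Put $M_j(k)=\mathbb E(k+\gamma_0)_+^j$. For $t,r>0$ and $k=t/r$, the inequality $H(t,r)\le r^2$ reads $t^2\le12k^2/M_4(k)$. We have $M_4'=4M_3$ and $M_4=kM_3+3M_2$, so the derivative of $k^2/M_4$ has the sign of $3M_2-kM_3$.

The ratio $M_3/M_2$ is the mean of the density proportional to $y^2e^{ky-y^2/2}$ on $y>0$, so it increases with $k$. Hence $k^2/M_4$ has a unique maximum, at the only positive root of $kM_3=3M_2$. This equation is (3.1). At its root $M_4=6M_2=6/\kappa^2$. It follows that

$$H(t_*,r_*)=r_*^2,\qquad H(t_*,r)>r^2\quad\text{for all } r\ge0,\ r\ne r_*. \tag{3.3}$$

Note also that $H$ is strictly increasing in $t\ge0$.

*Step 2: excluded distances.* Let $T\subset[0,\infty)$ be compact, and suppose that $H(t,r)>r^2$ on $T$. We claim that w.h.p. no $\Delta$ with $\sqrt2\|\Delta\|/\tau\in T$ satisfies $G_v(Z\Delta)\ge t\tau$ for all $v$.

Take $u=\sqrt2\Delta/\tau$, and let $A$ have rows $-y_v/\sqrt2$. Take $S=\{u:\|u\|\in T\}$, $S'=\{\lambda\ge0:\|\lambda\|\le1\}$ and $\psi=\sum_v\lambda_v(t-g_v/\tau)$. By (2.1), the existence of such a $\Delta$ would give $\mathcal P=0$. On the other hand, by (3.2),

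$$\mathcal A\ge\min_{r\in T}\Big[\big\|(t-g_v/\tau+r\gamma_v)_+\big\|-r\|\Gamma\|\Big]=\sqrt n\Big[\min_{r\in T}\big(\sqrt{H(t,r)}-r\big)+o_P(1)\Big].$$

So $\mathcal P>0$ w.h.p., which proves the claim.

*Step 3: attainable stability.* Let $0<t<t_*$ and $\sigma=\kappa\tau$. We claim that w.h.p. some $\Delta$ with $\|\Delta\|\le\sigma$ has $Z\Delta$ in the compact convex set

$$\mathcal B=\{x\in[-1,1]^p:\ G_v(x)\ge t\tau\text{ for all }v\}.$$

Take $A=Z$, let $S$ and $S'$ be the balls of radii $\sigma$ and $1$, and let $\psi=-\max_{x\in\mathcal B}\lambda\cdot x$. Then $\mathcal P=\min_{\Delta\in S}\operatorname{dist}(Z\Delta,\mathcal B)$. The choice $u=-\sigma\Gamma/\|\Gamma\|$ gives

$$\mathcal A\le\big(\operatorname{dist}(\sigma\gamma,\mathcal B)-\sigma\|\Gamma\|\big)_+ .$$

It is thus enough to find, w.h.p., a point of $\mathcal B$ within distance $\sigma\|\Gamma\|$ of $x=\sigma\gamma$.

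Let $V_v$ be the midpoint of $h_{a_v}+x_{a_v}$ and $h_{b_v}+x_{b_v}$, with $V_0=-\infty$ and $V_Q=\infty$. For $\mu\in\mathcal F_v$, move $h_\mu+x_\mu$ to the nearest point of $[V_{v-1}+t\tau/2,\ V_v-t\tau/2]$. These intervals are nonempty w.h.p., because $\tau\sqrt{\log Q}=o(1/Q)$. After the move every gap is at least $t\tau$.

At threshold $v$, the pair $a_v,b_v$ contributes $\frac12(t\tau-g_v-x_{b_v}+x_{a_v})_+^2$ to the squared displacement. Any other pattern $\mu$ contributes at most

$$\big(|x_\mu|+|x_{a_v}|+|x_{b_v}|+t\tau-(g_v+d_{\mu v})/2\big)_+^2 .$$

By (2.3), the latter terms have total expectation $O(Qp^3\tau^5)=o(n\tau^2)$. Since $x_{a_v}-x_{b_v}$ has standard deviation $r_*\tau$, (3.2) shows that the squared displacement is at most

$$\tfrac12n\tau^2\big(H(t,r_*)+o_P(1)\big).$$

By (3.3), this is w.h.p. less than $\sigma^2\|\Gamma\|^2=\frac12n\tau^2(r_*^2+o_P(1))$. The new point has norm $O_P(\tau\sqrt p)=o_P(1)$, so it lies in $\mathcal B$ w.h.p. This proves the claim.

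*Step 4: conclusion.* Fix a small $\delta>0$ and let $T=[0,r_*-\delta]\cup\{r_*+\delta\}$. By (3.3), every $t<t_*$ close enough to $t_*$ satisfies $H(t,r)>r^2$ on $T$.

Apply Step 3 with a value between $t$ and $t_*$. It shows that w.h.p. the connected set $\{R\ge t\tau\}$ contains a point $\omega(\Delta)$ with $\sqrt2\|\Delta\|/\tau\le r_*$. By Step 2, the set contains no point with $\sqrt2\|\Delta\|/\tau\in T$. Hence all its points, including $\omega_S$, have $\theta<\pi/2$ and $|\sqrt2\tan\theta/\tau-r_*|<\delta$.

This proves that $\theta(\omega_S)/\tau\to\kappa$ and $R(\omega_S)\ge(t_*-o_P(1))\tau$. Step 2 with $t>t_*$ and $T=[0,2r_*]$ gives the opposite inequality for $R(\omega_S)$.

Finally, $H(0,r)=r^4/8$, so Step 2 applies with $t=0$ and $T=\{\sqrt8+\delta\}$. The set of solutions is connected and contains $\omega^*$, which gives the last assertion. ∎

## 4 Multi-state perceptron of maximal gap product

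The limit in Theorem 1 is determined by the gaps of order $\tau$. By contrast, the proof of Lemma 1 shows that the scales between $\tau$ and $1/p$ contribute equally to $\sum_v g_v^{-2}$. To make use of all of them, we define $\omega_\Pi$ as the solution which maximizes $\prod_vR_v(\omega)$.

The maximum exists, because $\prod_v(R_v)_+$ is continuous on the sphere. It is unique, because the normalized midpoint of two maximizers would have a larger geometric mean of the gaps. It is obtained from the convex program

$$\text{maximize }\sum_v\log(B_v-A_v)\quad\text{subject to}\quad\|\omega\|\le1,\quad\omega\cdot\xi^\mu\le A_v\ \ (\mu\in\mathcal F_v),\quad\omega\cdot\xi^\mu\ge B_v\ \ (\mu\in\mathcal F_{v+1}),$$

which uses neither the law of the patterns nor the intervals $I_v$.

**Theorem 2.** For a regular teacher, in the limit (1.1), $\theta(\omega_\Pi)/\rho\to1$ in probability.

**Corollary.** Under the same assumptions,

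$$\frac{\theta(\omega_S)}{\theta(\omega_\Pi)}=(\kappa+o_P(1))\sqrt{\log(Q/N)} .$$

The proof compares the logarithm of the product with a quadratic function. Call $v$ *wide* if $g_v>\ell$, and *narrow* otherwise. By (2.2), the number of narrow indices is $m(\ell)=o_P(n)$. Define

$$L(\Delta)=\sum_v\log\frac{G_v(Z\Delta)}{g_v},\qquad W=\sum_{v\text{ wide}}\frac{y_v}{g_v},\qquad q(\Delta)=W\cdot\Delta-\frac J2\|\Delta\|^2,$$

with $L=-\infty$ if some gap is not positive. The maximum of $q$ is at $\Delta_0=W/J$, and (2.5) gives $\|\Delta_0\|=(1+o_P(1))\rho$. Let $\nu$ be the Gaussian measure $\mathcal N(0,J^{-1}I_n)$.

We use the Gaussian correlation inequality [Royen 14]: $\nu(K\cap K')\ge\nu(K)\nu(K')$ for closed convex sets symmetric about the origin. The other tools are standard, namely symmetrization, contraction, Gaussian concentration, and the inequalities of Chevet and Anderson (see [Ledoux and Talagrand 91, Vershynin 18]).

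**Lemma 2.** Uniformly for $\|\Delta\|\le4\rho$, $L(\Delta)\le q(\Delta)+o_P(n)$.

**Proof.** By (2.1), a narrow index contributes at most $\log(\ell/g_v)+|\Delta\cdot y_v|/\ell$ to $L$. By (2.2), the sum of the first terms has expectation at most $Qp^2\ell^2/2=o(n)$. The matrix of the narrow $y_v$ has operator norm $O_P(\sqrt n)$. Hence the second terms add up to at most $\sqrt{m(\ell)}\,O_P(\sqrt n)\,\rho/\ell=o_P(n)$.

For the wide indices, fix $0<\delta<1$ and $B>0$, and use

$$\log(1+s)\le s-\tfrac12(1-\delta)\min(s^2,\delta^2),\qquad s>-1.$$

Write $\Delta=\|\Delta\|u$ and $\chi(s)=\min(s^2,B^2)$. Since $\|\Delta\|/g_v\le4\varepsilon\to0$, the wide indices eventually contribute at most

$$W\cdot\Delta-\tfrac12(1-\delta)\|\Delta\|^2\sum_{v\text{ wide}}g_v^{-2}\chi(u\cdot y_v).$$

The function $\chi$ is $2B$-Lipschitz and vanishes at zero. Given the fields, symmetrization and contraction yield

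$$\mathbb E\sup_{\|u\|=1}\Big|\sum_{v\text{ wide}}g_v^{-2}\big(\chi(u\cdot y_v)-\mathbb E\chi(\sqrt2\gamma_0)\big)\Big|\le8B\Big(2n\sum_{v\text{ wide}}g_v^{-4}\Big)^{1/2}.$$

The right side is $O_P(\sqrt{nJ}/\ell)=O_P(\varepsilon J)$. Now $\mathbb E\chi(\sqrt2\gamma_0)\to2$ as $B\to\infty$, and $J\|\Delta\|^2\le16n$. The lemma follows from (2.5), since $\delta$ and $B$ are arbitrary. ∎

For the opposite inequality we must avoid the vectors $\Delta$ which close a gap. The next lemma provides a sufficiently large set on which none is closed.

**Lemma 3.** W.h.p. there are a vector $\Delta_1$ and a symmetric convex set $\mathcal K$, both contained in the ball of radius $2\rho$, with the following properties.

1. $\|\Delta_1-\Delta_0\|=o_P(\rho)$ and $\nu(\mathcal K)\ge e^{-o_P(n)}$.
2. Uniformly on $\Delta_1+\mathcal K$, $L(\Delta)\ge q(\Delta)-o_P(n)$.
3. For $\Delta\in\Delta_1+\mathcal K$, the maximum and the minimum in $G_v(Z\Delta)$ are within $g_v$ of $h_{a_v}$ and $h_{b_v}$, respectively.

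**Proof.** *Step 1: admissible displacements.* Put

$$D_v(x)=\sum_{\mu\ne a_v,b_v}\big(|x_\mu|+|x_{a_v}|+|x_{b_v}|-d_{\mu v}\big)_+,\qquad\Psi(x)=\sum_v\frac{D_v(x)}{g_v},$$

so that $G_v(x)\ge g_v+x_{b_v}-x_{a_v}-D_v(x)$. The set

$$\mathcal C=\{x:\ \Psi(x)\le\varepsilon n,\ \ |x_\mu|\le\varepsilon(g_v+d_{\mu v})\text{ for all }\mu,v\}$$

is symmetric and convex, and depends only on the fields.

If $x\in\mathcal C$, each end of gap $v$ moves by at most $\varepsilon g_v$. Thus, eventually, $G_v(x)\ge g_v/2$, and $s_v=(x_{b_v}-x_{a_v})/g_v$ satisfies $|s_v|\le2\varepsilon$. Therefore

$$\log\frac{G_v(x)}{g_v}\ge s_v-\frac{1+O(\varepsilon)}2s_v^2-\frac{2D_v(x)}{g_v}.$$

Use this for the wide indices, and the lower bound $-1$ for the narrow ones. Whenever $Z\Delta\in\mathcal C$, we get

$$L(\Delta)\ge W\cdot\Delta-\frac{1+O(\varepsilon)}2\sum_{v\text{ wide}}\frac{(\Delta\cdot y_v)^2}{g_v^2}-2\varepsilon n-m(\ell).$$

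By Chevet's inequality and concentration, the matrix with rows $y_v/g_v$, for $v$ wide, has operator norm at most

$$\Big(2\sum_{v\text{ wide}}g_v^{-2}\Big)^{1/2}+O_P(\sqrt n/\ell)=(1+o_P(1))\sqrt J.$$

So the conclusions of 2 and 3 hold for all $\Delta$ with $\|\Delta\|\le4\rho$ and $Z\Delta\in\mathcal C$.

*Step 2: the set $\mathcal K$.* Let $\mathcal K=\{\Delta:\|\Delta\|\le2\rho,\ 3Z\Delta\in\mathcal C\}$. Suppose that $x$ is independent of the fields and has exchangeable entries of second moment $O(\rho^2)$. Integrating (2.4) gives

$$\mathbb E\Psi(x)=O(Qp^2\rho^2)=O(\varepsilon^4n). \tag{4.1}$$

We apply this to $x=3Z\Delta$ with $\Delta\sim\nu$. By Markov's inequality, w.h.p. the set $\{\|\Delta\|\le2\rho,\ \Psi(3Z\Delta)\le\varepsilon n\}$ has $\nu$-measure at least $1/2$.

The other constraints in $\mathcal K$ are symmetric slabs. Put $F(s)=-\log\mathbb P(|\gamma_0|\le s)$ and $\sigma_\mu=3\|z_\mu\|/(\varepsilon\sqrt J)$. The correlation inequality gives

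$$-\log\nu(\mathcal K)\le\log2+\sum_{\mu,v}F\big((g_v+d_{\mu v})/\sigma_\mu\big).$$

The $\sigma_\mu$ are identically distributed and independent of the fields, with $\mathbb E\sigma_\mu^2=9\ell^2$. By (2.2), the sum has expectation at most

$$18Qp^2\ell^2\int_0^\infty s^2|F'(s)|\,ds=O(\varepsilon^2n).$$

Hence $\nu(\mathcal K)\ge e^{-o_P(n)}$.

*Step 3: the vector $\Delta_1$.* Let $w\in\mathbb R^p$ have entries $1/g_v$ at $b_v$ and $-1/g_v$ at $a_v$ for wide $v$, and zeros elsewhere. Then $W=Z^Tw$ and $\|w\|^2=(1+o_P(1))J$. Given the fields, let $W'$ be a copy of $W$ independent of $Z$, and set

$$Z'=Z+\frac{w\,(W'-W)^T}{\|w\|^2}.$$

This matrix is standard Gaussian and independent of $W$. Let $\mathcal K'$ be defined like $\mathcal K$, with $Z'$ in place of $Z$. By Step 2, $\nu(\mathcal K')\ge e^{-o_P(n)}$.

The vector $W/(\|w\|\sqrt J)=(1+o_P(1))\Delta_0$ has law $\nu$ and is independent of $\mathcal K'$. By Gaussian concentration, its distance from $\mathcal K'$ is at most

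$$J^{-1/2}\Big(\sqrt{-2\log\nu(\mathcal K')}+O_P(1)\Big)=o_P(\rho).$$

Let $\Delta_1$ be the nearest point of $\mathcal K'$. Then property 1 holds, and

$$Z\Delta_1=Z'\Delta_1+\alpha w,\qquad\alpha=\frac{(W-W')\cdot\Delta_1}{\|w\|^2}=O_P(\rho^2).$$

W.h.p. every entry of $3\alpha w$ has modulus at most $3|\alpha|/\ell\le\rho=\varepsilon\ell$. If $w_\mu\ne0$, then $g_v+d_{\mu v}\ge\ell$ for all $v$, because $\mu$ borders a wide gap and the other gaps are at least $1/(2Q)$ away. Moreover, (4.1) gives $\Psi(3\alpha w)\le\Psi(\rho,\dots,\rho)\le\varepsilon n$ w.h.p. Hence $3\alpha w\in\mathcal C$.

For $\Delta\in\mathcal K$, the vector $Z(\Delta_1+\Delta)$ is the average of $3Z'\Delta_1$, $3\alpha w$ and $3Z\Delta$. It therefore lies in $\mathcal C$, and Step 1 gives properties 2 and 3. ∎

**Proof of Theorem 2.** For $\|\Delta\|\le4\rho$, normalizing $\omega(\Delta)$ changes the logarithm of the product by $O(Q\rho^2)=o(1)$. Consider the connected set of solutions whose product is at least that of $\omega(\Delta_1)$. It contains $\omega(\Delta_1)$ and $\omega_\Pi$.

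By Lemmas 2 and 3, each of its points with $\|\Delta\|\le4\rho$ satisfies $q(\Delta)\ge q(\Delta_1)-o_P(n)$. Since $q(\Delta)=q(\Delta_0)-J\|\Delta-\Delta_0\|^2/2$, this gives $\|\Delta-\Delta_0\|=o_P(\rho)$, uniformly. Thus w.h.p. the set does not meet $\|\Delta\|=4\rho$, and by connectedness it lies inside that ball. Consequently $\tan\theta(\omega_\Pi)=\|\Delta_0\|+o_P(\rho)=(1+o_P(1))\rho$. ∎

## 5 Lower bound for all learning rules

A *learning rule* is any measurable map, possibly randomized, from the colored patterns to a unit vector $\hat\omega$. It may depend on the law of the patterns and on the intervals $I_v$.

**Theorem 3.** Assume (1.1) and $p/Q^2\to\infty$. Draw $\omega^*$ uniformly from the sphere and each $U_v$ uniformly from $I_v$, all independently. Then, for every learning rule and every fixed $0<s<1$,

$$\mathbb P\big(\theta(\hat\omega)\le s\rho\big)\to0 .$$

In particular, for every rule the same holds along some sequence of regular teachers.

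**Proof.** When all colors occur, $(\omega,U)$ reproduces them exactly when each $U_v$ lies in

$$\Big(\max_{\mu\in\mathcal F_v}\omega\cdot\xi^\mu,\ \min_{\mu\in\mathcal F_{v+1}}\omega\cdot\xi^\mu\Big]. \tag{5.1}$$

The posterior density of $\omega$ is therefore proportional to the product over $v$ of the lengths of the intersections of (5.1) with $I_v$. This product is at most $\prod_vR_v(\omega)_+$.

We first show that, w.h.p., equality holds for all $\omega(\Delta)$ with $\Delta\in\Delta_1+\mathcal K$. By Lemma 3, the ends of (5.1) are then at distance at most $2g_v+8\rho^2|U_v|$ from $U_v$. Since $|U_v|=O(\sqrt{\log Q})$, this is eventually at most $2g_v+1/p$. Let $\delta_v$ be the distance from $U_v$ to the boundary of $I_v$. It suffices that $\delta_v>2/p$ and $g_v<\delta_v/4$ for all $v$.

The variable $\delta_v$ is uniform on $[0,|I_v|/2]$, and $|I_v|\ge1/Q$. So the first condition fails with probability at most $4Q/p$. The function $\varphi\circ\Phi^{-1}$ is concave and positive on $(0,1)$, so $\varphi$ varies by at most a factor $5/3$ on $I_v$. Hence $\varphi\ge1/(4Q|I_v|)$ there. If $g_v\ge\delta_v/4$, one of the two intervals of length $\delta_v/8$ adjacent to $U_v$ contains no field. This has probability at most

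$$2\,\mathbb E\exp\Big(-\frac{p\,\delta_v}{32Q|I_v|}\Big)\le\frac{128Q}p .$$

The total probability of failure is $O(Q^2/p)\to0$.

Let $M$ be the posterior probability of the cap of angular radius $s\rho$ about $\hat\omega$, and fix $s<s'<1$. On the event $\theta(\hat\omega)\le s\rho$, the cap lies in the region $\|\Delta\|\le4\rho$. In the coordinates $\Delta$ it is eventually contained in a Euclidean ball $\mathcal O$ of radius $s'\rho$.

In that region, the surface element and the normalization of the gaps contribute the factor $(1+\|\Delta\|^2)^{-(N+Q-1)/2}=1+o(1)$. Lemmas 2 and 3 therefore give, on the same event,

$$M\le e^{o_P(n)}\,\frac{\int_{\mathcal O}e^{q(\Delta)}d\Delta}{\int_{\Delta_1+\mathcal K}e^{q(\Delta)}d\Delta}=e^{o_P(n)}\,\frac{\nu(\mathcal O-\Delta_0)}{\nu(\mathcal K+\Delta_1-\Delta_0)} .$$

By Anderson's inequality, the numerator is at most $\mathbb P(\|\Gamma\|\le s'\sqrt n)\le e^{-2cn}$, for some $c=c(s')>0$. By the symmetry of $\mathcal K$, the denominator is at least

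$$e^{-J\|\Delta_1-\Delta_0\|^2/2}\,\nu(\mathcal K)=e^{-o_P(n)} .$$

Thus $\mathbb P(\theta(\hat\omega)\le s\rho,\ M>e^{-cn})\to0$. On the other hand, by the definition of $M$,

$$\mathbb P\big(\theta(\hat\omega)\le s\rho,\ M\le e^{-cn}\big)=\mathbb E\big[M\,\mathbf 1\{M\le e^{-cn}\}\big]\le e^{-cn}.$$

Adding the two bounds proves the theorem. ∎

## 6 Conclusions

For Gaussian patterns and regular teachers, in the limit (1.1), maximal stability does not give the most accurate direction. It gains at most the factor $2/\kappa\approx3.25$ over the worst solution, whereas maximizing the product of the gaps gains a further factor $\kappa\sqrt{\log(Q/N)}$. When $p/Q^2\to\infty$, this is the whole improvement that any rule can guarantee.

The factor grows slowly, and our results do not quantify it at finite size. They concern the direction of the weights. The probability of a wrong color also depends on the errors in the thresholds, and we claim no improvement for it.

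The condition $p/Q^2\to\infty$ was used only to keep the gaps inside the intervals $I_v$. We have not proved Theorem 3 without it. The exact errors for a finite ratio $Q/N$ also remain to be found.
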